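# Learning Rates of a Functional Lasso-type SVM under Adversarial Corruption: Minimax Bounds and a Statistical Query Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Lasso-type support vector machine (SVM) over $M$ bounded kernels, $s$ of which are active, when an adversary may rewrite an $\varepsilon$-fraction of the $n$ training examples. We extend the excess hinge risk bound of Lv, Wang, Liu and Liu to such samples and determine the price of corruption. Assume a local Bernstein condition with exponent $\kappa$, eigenvalue decay with exponent $\tau$, a sup-norm condition with exponent $\alpha$, and a correlation condition. For $s\ge2$ and $M\ge\max(s^4,256)$, the minimax rate over such problems, for estimators with values in the model, is
$$
\Big(\frac{s^{1+\tau}}n\Big)^{\frac{\kappa}{2\kappa-1+\tau}}+\Big(\frac{s\log M}n\Big)^{\frac{\kappa}{2\kappa-1}}+\min\Big\{\varepsilon^{\frac{\kappa}{2\kappa-1}},\ (s^{1+\alpha}\varepsilon^2)^{\frac{\kappa}{2\kappa-1+\alpha}}\Big\}
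$$
whenever this quantity is below a constant. Tuned with knowledge of the parameters, the Lasso-type SVM attains this rate if only labels are corrupted. If inputs are corrupted too, it can have constant excess risk at $\varepsilon=s^{-(1+\alpha)/2}$ for every tuning. Given trusted unlabelled inputs, a semidefinite reweighting step repairs this at the cost of one explicit extra term. For $\alpha=\tau$, statistical query algorithms with $\mathrm{poly}(M)$ queries cannot avoid that term, up to logarithms.

## 1 Introduction

Multi-kernel SVMs build a classifier as a sum $f=f_1+\dots+f_M$, with each component in its own reproducing kernel Hilbert space (RKHS). Sparse linear and sparse additive SVMs are special cases. When the target uses only a set $S$ of $s$ kernels, one hopes for fast rates that depend on $M$ logarithmically.

Lv, Wang, Liu and Liu [14] proved such a result for the penalty $\sum_m\lambda_m(\|f_m\|_n^2+\gamma_m\|f_m\|_{K_m}^2)^{1/2}$. Under Bernstein, sup-norm and correlation conditions, their Theorem 1 bounds the excess hinge risk by a multiple of
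$$
\max\Big\{\Big(\Gamma^{-2}\sum_{m\in S}\lambda_m^2\Big)^{\frac{\kappa}{2\kappa-1}},\ \sum_{m\in S}\lambda_m\sqrt{\gamma_m}\Big\}\tag{1}
$$
with probability $1-4M^{-A}$; see display (12) of their supplement. Here $\Gamma$ is the correlation constant, and $\lambda_m$ and $\sqrt{\gamma_m}$ must exceed multiples of the critical radius of $K_m$.

That theorem needs every example to be drawn from the target distribution. We remove this requirement and find how much corruption a fast rate can survive. With the exponents defined in Section 3, put
$$
\Psi_0=\Big(\frac{s^{1+\tau}}n\Big)^{\frac{\kappa}{2\kappa-1+\tau}}+\Big(\frac{s\log M}n\Big)^{\frac{\kappa}{2\kappa-1}},\qquad
\Psi_1=\varepsilon^{\frac{\kappa}{2\kappa-1}},\qquad
\Psi_2=(s^{1+\alpha}\varepsilon^2)^{\frac{\kappa}{2\kappa-1+\alpha}},
$$
$$
\Psi=\Psi_0+\min(\Psi_1,\Psi_2),\qquad
\Psi_3=\Big(\frac{\varepsilon^2s^{2+\alpha}\log(Mn)}n\Big)^{\frac{\kappa}{4\kappa-2+\alpha}}.
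$$

**Our contributions.** The rates below assume Conditions A–D of Section 3 and tuning that depends on the problem parameters. They apply when the rate is below a constant.

- We prove a bound of the form (1) for corrupted samples (Theorem 1). Under label corruption it gives the rate $\Psi$ for the estimator of [14].
- Under arbitrary corruption, two convex programs of polynomial size attain $\Psi+\Psi_3$ if trusted unlabelled inputs are available. A stronger correlation condition can replace these inputs when the marginal norms are accessible or $\varepsilon$ is small enough (Corollary 1).
- For $s\ge2$ and $M\ge\max(s^4,256)$, $\Psi$ is the minimax rate under both kinds of corruption (Theorem 2).
- Without reweighting, the estimator of [14] suffers $\min(\Psi_2,1)$ in the worst case once $\varepsilon\ge n^{-1/2}$ and $s\ge2$, even when $\Psi_1$ is far smaller (Theorem 3).
- For $\alpha=\tau$ and $s,M$ as in Theorem 2, statistical query algorithms with $\mathrm{poly}(M)$ queries must pay $\Psi_3$ up to logarithms when it dominates (Theorem 4).

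**Related work.** For clean data and smooth losses, sparse multi-kernel rates are given in [12, 17, 19]. Lipschitz losses under a Bernstein condition are treated in [1].

The closest robust results concern $\kappa=1$. Chinot, Lecué and Lerasle [8] obtain a corruption term of order $\varepsilon$ with a minmax median-of-means estimator, which is not known to be computable in polynomial time. We use their method for one half of the minimax upper bound, and our local Bernstein condition follows theirs. Chinot [7] studies penalized risk minimization with label outliers. His inliers remain i.i.d., whereas our adversary selects its targets after seeing the sample. Poisoning of low-dimensional nonparametric regression is studied in [23].

Our reweighting step is a kernel version of the semidefinite method for sparse means [2, 9]. Filtering inputs before minimizing a Lipschitz loss appears in [16] and, for sparse linear regression, in [18]. A quadratic barrier in the sparsity is known for robust sparse means [4, 10]. Theorem 4 uses the moment cancellation idea of [10], and shows that nonparametric components raise $s^2$ to $s^{2+\tau}$.

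## 2 Preliminaries and algorithms

### 2.1 The model

Let $(X,Y)\in\mathcal X\times\{\pm1\}$ have law $P$, with input law $P_X$. We write $\|\cdot\|_2$ for the $L_2(P_X)$ norm and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. Let $M\ge3$ and $n\ge2$. The measurable kernels $K_1,\dots,K_M$ satisfy $K_m(x,x)\le1$ and have separable RKHSs $\mathcal H_m$. The integral operator of $K_m$ has eigenvalues $\mu_{m1}\ge\mu_{m2}\ge\cdots$.

The letter $f$ denotes both a tuple $(f_1,\dots,f_M)$ and its sum. Put
$$
\mathbb B_M=\{f:\|f_m\|_{K_m}\le1\text{ for all }m\},\qquad \phi(u)=(1-u)_+,\qquad \mathcal E(f)=\mathbb E\,\phi(Yf(X)).
$$
The target $f^*$ minimizes $\mathcal E$ over $\mathbb B_M$, and $f_m^*=0$ outside a set $S$ of size $s$. The excess risk is $R(f)=\mathcal E(f)-\mathcal E(f^*)$.

The clean sample $Z_i=(X_i,Y_i)$, $i\le n$, is i.i.d. from $P$. It has empirical measure $P_n$ and empirical norm $\|\cdot\|_n$. Fix $\varepsilon\in[0,1/4]$. An adversary inspects the sample, chooses a set $O$ of at most $\varepsilon n$ indices, and replaces those examples by arbitrary points of $\mathcal X\times\{\pm1\}$. We observe the result $\tilde Z_i=(\tilde X_i,\tilde Y_i)$. We speak of *label corruption* if $\tilde X_i=X_i$ for all $i$.

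### 2.2 The weighted Lasso-type SVM

Fix $\lambda_m,\gamma_m>0$ and $A\ge1$. Define
$$
N_m(g)=\big(\|g\|_2^2+\gamma_m\|g\|_{K_m}^2\big)^{1/2},\qquad d_m=\sum_j\frac{\mu_{mj}}{\mu_{mj}+\gamma_m},\qquad I_J(f)=\sum_{m\in J}\lambda_mN_m(f_m),
$$
and write $I=I_{[M]}$. Let $D\ge1$ satisfy $\|g\|_\infty^2\le DN_m(g)^2$ for all $m$ and all $g\in\mathcal H_m$. The value $\max(1,\max_m\gamma_m^{-1})$ always does. Put
$$
\eta=6\sqrt{AD\log(Mn)/n}.
$$

The penalty is computed from $n$ *reference inputs*, with empirical norm $\|\cdot\|_{\rm ref}$. They are of one of two types.

- **(R1)** The observed inputs, provided that only labels are corrupted or that $\varepsilon D\le1/4$.
- **(R2)** An uncorrupted i.i.d. sample from a law that induces the same $L_2$ norm as $P_X$ on each $\mathcal H_m$. If this law is $P_X$ itself, we call the inputs *trusted*.

In an additive model with known one-dimensional marginals, inputs of type (R2) can be simulated.

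Let $\hat N_m(g)^2=2(\|g\|_{\rm ref}^2+\gamma_m\|g\|_{K_m}^2)$. For weights $w_i\ge0$, define
$$
\hat f\in\arg\min_{f\in\mathbb B_M}\ \sum_{i=1}^nw_i\,\phi(\tilde Y_if(\tilde X_i))+\sum_{m=1}^M\lambda_m\hat N_m(f_m).\tag{2}
$$
With *uniform weights* $w_i=1/n$ and the observed inputs, this is the estimator of [14], up to a factor $\sqrt2$ in $\lambda_m$.

### 2.3 The filter

With trusted inputs, set $\mathcal Q(h)=\|h\|_{\rm ref}^2$ and $\Lambda=1$. Otherwise set $\mathcal Q(h)=\Lambda\sum_m\hat N_m(h_m)^2$, with $\Lambda$ from Condition E below.

We call $w\in[0,1/n]^n$ *filtered weights* if $\sum_iw_i\ge1-\varepsilon$ and there are bilinear forms $E_{ml}$ on $\mathcal H_m\times\mathcal H_l$ such that, for all $h,g,g'$,
$$
\sum_iw_ih(\tilde X_i)^2\le\mathcal Q(h)+\sum_{m,l}E_{ml}(h_m,h_l),\qquad |E_{ml}(g,g')|\le2\eta\,\hat N_m(g)\hat N_l(g').\tag{3}
$$

Project each component onto the span of its kernel sections at the observed and reference inputs. This preserves all evaluations and increases none of the norms in (2) and (3). It therefore suffices to work in these spans, which have dimension at most $2n$. Then (3) is a semidefinite feasibility problem in $(w,E)$, and (2) is a second-order cone program. Both have size polynomial in $n$ and $M$.

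## 3 Main results

**Condition A (Bernstein).** There are $\kappa\ge1$, $c_0>0$ and $r_0\in(0,\infty]$ such that $\min(\|f-f^*\|_2,r_0)^{2\kappa}\le c_0R(f)$ for all $f\in\mathbb B_M$.

**Condition B (spectral decay).** There are $\tau\in(0,1)$ and $c_1>0$ such that $\mu_{mj}\le c_1j^{-1/\tau}$ for all $m,j$.

**Condition C (sup-norm).** There are $\alpha\in[\tau,1]$ and $c_2\ge1$ such that $\|g\|_\infty\le c_2\|g\|_2^{1-\alpha}\|g\|_{K_m}^{\alpha}$ for all $m$ and $g\in\mathcal H_m$.

**Condition D (correlation).** There is $\Gamma\in(0,1]$ such that $\Gamma^2\sum_{m\in S}\|h_m\|_2^2\le\|h\|_2^2$ for all $h\in\mathbb B_M-f^*$ satisfying $\sum_m\lambda_m\|h_m\|_2\le10\sum_{m\in S}\lambda_m\|h_m\|_2$.

The global Bernstein condition is the case $r_0=\infty$. Condition C always holds with $\alpha=1$. For equal $\lambda_m$, Condition D does not depend on the tuning, and this is its meaning in every result after Theorem 1. Our proof uses it only where $I(h)\le10\sum_S\lambda_m\|h_m\|_2$, so the mixed-norm cone of [14] would serve equally well.

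The next condition is needed only for filtering without trusted inputs.

**Condition E.** There is $\Lambda\ge1$ such that $\|h\|_2^2\le\Lambda\sum_m\|h_m\|_2^2$ for all $h$, and $\sum_m\|h_m\|_2^2\le\Lambda\|h\|_2^2$ for all $h$ with at most $s$ nonzero components.

**Theorem 1.** *Suppose that Conditions A and D hold, that the reference inputs are of type (R1) or (R2), and that $\eta\le1/4$. Let*
$$
\lambda_m\ge C_1\sqrt{(d_m+A\log M)/n}\quad\text{for all }m,\tag{4}
$$
*where $C_1$ is a universal constant. Consider any of the following cases.*

1. *The corruption is arbitrary, the weights are uniform, and $\min_m\lambda_m\ge8\varepsilon\sqrt D$.*
2. *Only labels are corrupted and the weights are uniform.*
3. *The corruption is arbitrary and the weights are filtered. Either the inputs are trusted or Condition E holds. Moreover $\gamma_m\equiv\gamma$ and $\min_m\lambda_m\ge30\Lambda^{3/2}\sqrt{\varepsilon(1/s+\eta)}$.*

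*Let $\nu^2=\Gamma^{-2}\sum_{m\in S}\lambda_m^2$ in cases 1 and 3, and $\nu^2=\Gamma^{-2}\sum_{m\in S}\lambda_m^2+\varepsilon$ in case 2. Put*
$$
\Delta=\max\Big\{289\,c_0^{\frac1{2\kappa-1}}\nu^{\frac{2\kappa}{2\kappa-1}},\ 32\sum_{m\in S}\lambda_m\sqrt{\gamma_m}\Big\},
$$
*and assume $c_0\Delta<r_0^{2\kappa}$. Then, with probability at least $1-4M^{-A}$, filtered weights exist in case 3, and every solution of (2) satisfies*
$$
R(\hat f)+I(\hat f-f^*)\le\Delta .
$$

Under Conditions B and C with $\alpha=\tau$, the tuning of [14] corresponds to $\lambda_m^2\asymp\gamma_m\asymp n^{-1/(1+\tau)}+n^{-1}\log M$. With suitable constants it satisfies case 1 for all $\varepsilon\le n^{-1/2}$. So (1) remains valid for the same estimator in the presence of $\sqrt n$ arbitrary outliers.

Requirement (4) also permits other tunings, which give the rates below. From now on, $c,C,C',C''$ are positive constants that depend only on $A$ and on the constants and exponents in the conditions.

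**Corollary 1.** *Suppose that Conditions A–D hold. Take*
$$
\gamma_m=\gamma=C'\psi^{1/\kappa}/s,\qquad \lambda_m=C''\psi^{1-1/(2\kappa)}/\sqrt s,\qquad D=c_2^2\gamma^{-\alpha}.
$$
*If $\psi\le c$, then $R(\hat f)\le C\psi$ with probability at least $1-4M^{-A}$ in each of the following cases.*

- *(a) The corruption is arbitrary, $\Psi_2\le\Psi_1$ and $\psi=\Psi_0+\Psi_2$. The estimator uses uniform weights and the observed inputs.*
- *(b) Only labels are corrupted and $\psi=\Psi_0+\Psi_1$. The estimator uses uniform weights and the observed inputs.*
- *(c) The corruption is arbitrary, the weights are filtered and $\psi=\Psi_0+\Psi_1+\Psi_3$. In addition, one of the following holds: the inputs are trusted; Condition E holds and the inputs are of type (R2); or Condition E holds, the observed inputs are used and $\varepsilon\le(\psi^{1/\kappa}/s)^\alpha$.*

Parts (a) and (b) give $\Psi$ under label corruption. Parts (a) and (c) give $\Psi+\Psi_3$ under arbitrary corruption. Moreover, $\Psi_3\le\Psi_1$ once $n\ge s^{2+\alpha}\varepsilon^{-\alpha/(2\kappa-1)}\log(Mn)$. With trusted inputs and such $n$, the filtered SVM tolerates a small constant fraction of outliers, independent of $s$ and $M$.

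At $\varepsilon=0$, the quantity $s^{1+\tau}/n$ carries the exponent $\kappa/(2\kappa-1+\tau)$, familiar from [21]. The tuning of [14] in (1) gives $\kappa/((2\kappa-1)(1+\tau))$, which is smaller for $\kappa>1$.

For the lower bounds, call a problem *regular* if $f^*$ has at most $s$ nonzero components and Conditions A–E hold with $r_0=1$, $c_1=1$, $c_2=2$, $\Gamma^2=1/2$, $\Lambda=2$, and a sufficiently large $c_0$ depending only on $\kappa$.

**Theorem 2 (minimax rate).**

*(a) Suppose that Conditions A–D hold and $\Psi\le c$. There is a $\mathbb B_M$-valued estimator, using no data besides the corrupted sample, with $R(\hat f)\le C\Psi$ with probability at least $1-4M^{-A}$ under arbitrary corruption.*

*(b) Let $s\ge2$, $M\ge\max(s^4,256)$ and $\Psi\le1$. There are kernels and an input law, both known to the learner, with the following property. For every $\mathbb B_M$-valued estimator, some regular problem and some label corruption give $R(\hat f)\ge c\Psi$ with probability at least $1/3$.*

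The filter cannot be replaced by better tuning.

**Theorem 3 (failure of uniform weights).** *Let $2\le s\le M$ and $n^{-1/2}\le\varepsilon\le1/4$. There are a regular problem and an adversary such that, with probability at least $3/4$, every solution of (2) with uniform weights satisfies $R(\hat f)\ge c\min(\Psi_2,1)$. This holds simultaneously for all tuning parameters and all reference inputs.*

Finally, consider the statistical query model [11]. An algorithm accesses a law $\tilde P$ by submitting functions $q$ with values in $[0,1]$. If $a=\mathbb E_{\tilde P}q$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a$. This is the accuracy that $n$ samples provide.

**Theorem 4 (statistical query barrier).** *Let $\alpha=\tau$, $s\ge2$, $M\ge\max(s^4,256)$ and $\ell\ge1$. Put*
$$
\Psi_3^-=\Big(\frac{\varepsilon^2s^{2+\tau}}{n\log M}\Big)^{\frac{\kappa}{4\kappa-2+\tau}},
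$$
*and suppose that $\Psi\le\Psi_3^-\le1$. There are kernels and an input law, both known to the learner, with the following property. Consider any randomized algorithm that makes at most $M^\ell$ queries and outputs $\hat f\in\mathbb B_M$. For some regular $P$, some law $P'$ and some $\mathrm{VSTAT}(n)$ oracle for $(1-\varepsilon)P+\varepsilon P'$, it has $R(\hat f)\ge c(\kappa,\tau,\ell)\,\Psi_3^-$ with probability at least $1/2$.*

The gap can be polynomial. For $\varepsilon=s^{-1/4}$, $n\asymp s^{3/2+\tau}$ and $M=s^4$, the rate $\Psi$ decays as a power of $s$, while $\Psi_3^-$ decays only logarithmically.

## 4 Conclusion

Label corruption and arbitrary corruption have the same minimax cost for sparse multi-kernel SVMs. The Lasso-type estimator handles the first. The second can require reweighting, and it brings an extra term that statistical query algorithms also pay when $\alpha=\tau$.

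Our lower bounds are worst-case over kernels and use the local Bernstein condition. Theorem 4 concerns the statistical query model only. We leave open adaptation to unknown parameters, the sharp computational term for $\alpha>\tau$, and efficient estimation at constant $\varepsilon$ with no information about the input law.

## References

[1] P. Alquier, V. Cottet, G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 2019.

[2] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

[3] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

[4] M. Brennan, G. Bresler. Average-case lower bounds for learning sparse mixtures, robust estimation and semirandom adversaries. arXiv:1908.06130.

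[5] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[6] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[7] G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923.

[8] G. Chinot, G. Lecué, M. Lerasle. Robust high dimensional learning for Lipschitz and convex losses. *JMLR*, 2020.

[9] I. Diakonikolas, D. Kane, J. Lee, A. Pensia. Outlier-robust sparse mean estimation for heavy-tailed distributions. arXiv:2211.16333.

[10] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

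[12] V. Koltchinskii, M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 2010.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] S. Lv, J. Wang, J. Liu, Y. Liu. Improved learning rates of a functional Lasso-type SVM with sparse multi-kernel representation. *NeurIPS*, 2021.

[15] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

[16] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.

[17] G. Raskutti, M. Wainwright, B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.

[18] T. Sasai, H. Fujisawa. Sparse linear regression when noises and covariates are heavy-tailed and contaminated by outliers. arXiv:2408.01336.

[19] T. Suzuki, M. Sugiyama. Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann. Statist.*, 2013.

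[20] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[21] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 2004.

[22] S. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 2008.

[23] P. Zhao, Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

# Appendix

The proof of Theorem 1 has three steps. We compare empirical and population norms, bound the effect of the adversary on one neighbourhood of $f^*$, and use convexity to show that $\hat f$ stays in that neighbourhood. The last device is taken from [22]. Appendix A contains the upper bounds, Appendix B proves the empirical process bound that they use, and Appendix C contains the lower bounds.

## Appendix A: Proofs of the upper bounds

We first record three standard tools. Here $\sigma_i$ are independent Rademacher variables.

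**Lemma 1.**

*(a) (Symmetrization and contraction [13, Lemma 6.3, Theorem 4.12].) Let each $\varphi_z$ be 1-Lipschitz with $\varphi_z(0)=0$. For any class of functions $h$ and any $p\ge1$,*
$$
\Big\|\sup_h|(P_n-P)\varphi_Z(h(X))|\Big\|_{L^p}\le4\Big\|\sup_h\Big|\frac1n\sum_i\sigma_ih(X_i)\Big|\Big\|_{L^p}.
$$

*(b) (Bousquet [3].) Let $W=\sup_g|P_ng|$ over a separable class of centred functions bounded by $U$, with variances at most $v$. With probability at least $1-e^{-t}$, $W\le2\mathbb EW+\sqrt{2vt/n}+4Ut/(3n)$.*

*(c) (Operator Bernstein inequality [15], [20, Chapter 7].) Let $W_i$ be i.i.d. centred self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le U$ and $\mathbb EW_i^2\preceq V$. For $t\ge\sqrt{n\|V\|}+U/3$,*
$$
\mathbb P\Big(\Big\|\sum_{i=1}^nW_i\Big\|>t\Big)\le14\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{n\|V\|+Ut/3}\Big).
$$

Let $\Sigma_m=\mathbb E\,K_m(X,\cdot)\otimes K_m(X,\cdot)$ and $\Phi_m(x)=(\Sigma_m+\gamma_m)^{-1/2}K_m(x,\cdot)$. For $g\in\mathcal H_m$ and $u=(\Sigma_m+\gamma_m)^{1/2}g$, we have $g(x)=\langle u,\Phi_m(x)\rangle$ and $\|u\|=N_m(g)$. Hence
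$$
\|\Phi_m(x)\|^2\le D,\qquad G_m:=\mathbb E\,\Phi_m\otimes\Phi_m\preceq\mathrm{Id},\qquad \operatorname{tr}G_m=d_m\le D.\tag{5}
$$

**Lemma 2.** *If $\eta\le1/4$, then with probability at least $1-M^{-A}$,*
$$
|(P_n-P)(gg')|\le\eta N_m(g)N_l(g')\quad\text{for all }m,l,\ g\in\mathcal H_m,\ g'\in\mathcal H_l .
$$

*Proof.* Fix $m,l$. Let $W_i$ be the centred self-adjoint dilation of $\Phi_m(X_i)\otimes\Phi_l(X_i)$ on $\mathcal H_m\oplus\mathcal H_l$. By (5), $\|W_i\|\le2D$ and $\mathbb EW_i^2\preceq D(G_m\oplus G_l)$.

Obtain $V$ by adding $D$ times a rank-one projection to this bound. Then $D\le\|V\|\le2D$ and $\operatorname{tr}V/\|V\|\le3D\le3n$. Lemma 1(c) with $t=n\eta$ gives failure probability at most $42n\exp(-n\eta^2/(6D))=42n(Mn)^{-6A}$. A union bound over the $M^2$ pairs finishes the proof. ∎

The next bound is proved in Appendix B.

**Proposition 1.** *Suppose that $\eta\le1/4$ and that (4) holds. Fix $\Delta>0$ and a family $\varphi_z$ as in Lemma 1(a). With probability at least $1-M^{-A}$,*
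$$
\sup_{I(h)\le\Delta}|(P_n-P)\varphi_Z(h(X))|\le\Delta/16 .
$$

### Proof of Theorem 1

Write $\ell_h(x,y)=\phi(y(f^*+h)(x))-\phi(yf^*(x))$. Then $|\ell_h(x,y)|\le|h(x)|$ and $P\ell_h=R(f^*+h)$. Put $r=(c_0\Delta)^{1/(2\kappa)}$. The definition of $\Delta$ gives
$$
\Delta\ge17\nu r,\qquad \Delta\ge32\sum_{m\in S}\lambda_m\sqrt{\gamma_m}.\tag{6}
$$

Apply Lemma 2 to the clean inputs and, under (R2), to the reference inputs with their own law. Apply Proposition 1 to $\ell_h$. In case 2 with $\varepsilon>0$, apply it also to $(|h|-t)_+$ with $t=r/(2\sqrt\varepsilon)$. We work on the intersection of these events, which has probability at least $1-4M^{-A}$.

**Step 1: the norms.** Replacing $\varepsilon n$ inputs changes the squared empirical norm of $g\in\mathcal H_m$ by at most $\varepsilon DN_m(g)^2$. So under either (R1) or (R2), $|\|g\|_{\rm ref}^2-\|g\|_2^2|\le N_m(g)^2/2$. It follows that
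$$
N_m\le\hat N_m\le2N_m.\tag{7}
$$

**Step 2: the adversary.** We claim that every $h\in\mathbb B_M-f^*$ with $I(h)\le\Delta$ and $\|h\|_2\le r$ satisfies
$$
\delta(h):=\Big|\sum_iw_i\ell_h(\tilde Z_i)-P_n\ell_h\Big|\le\tfrac38\Delta.\tag{8}
$$
Write $\lambda=\min_m\lambda_m$ and $|h|_1=\sum_mN_m(h_m)$, so that $|h|_1\le\Delta/\lambda$.

*Case 1.* Here $\delta(h)\le2\varepsilon\|h\|_\infty\le2\varepsilon\sqrt D\,|h|_1\le\Delta/4$.

*Case 2.* We may assume $\varepsilon>0$. Since $(|u|-t)_+\le u^2/(4t)$,
$$
\delta(h)\le\frac2n\sum_{i\in O}|h(X_i)|\le2\varepsilon t+2P_n(|h|-t)_+\le2\varepsilon t+\frac{r^2}{2t}+\frac\Delta8=2\sqrt\varepsilon\,r+\frac\Delta8 .
$$
By (6), this is at most $\Delta/4$.

*Case 3.* Take $E_{ml}(g,g')=(P_n-P_{\rm ref})(gg')$ with trusted inputs, and $E_{ml}(g,g')=(P_n-P)(gg')$ otherwise. By Lemma 2 and (7), these forms obey the norm bound in (3). They also satisfy
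$$
\|h\|_n^2\le\mathcal Q(h)+\sum_{m,l}E_{ml}(h_m,h_l)\quad\text{for all }h,
$$
where the second choice uses Condition E. Hence $w_i=\mathbf 1\{i\notin O\}/n$ is feasible.

For any filtered weights, both $\sum_iw_ih(\tilde X_i)^2$ and $\|h\|_n^2$ are therefore at most $\mathcal Q(h)+8\eta|h|_1^2$. We next show that
$$
\mathcal Q(h)+8\eta|h|_1^2\le H^2:=16\Lambda^3\big(r^2+s\gamma+(1/s+\eta)|h|_1^2\big).\tag{9}
$$
With trusted inputs this follows from $\mathcal Q(h)\le r^2+\eta|h|_1^2$.

Otherwise, let $J$ index the $s$ largest values of $\|h_m\|_2$. Then $\sum_{m\notin J}\|h_m\|_2^2\le|h|_1^2/s$. The two parts of Condition E give
$$
\sum_{m\in J}\|h_m\|_2^2\le\Lambda\Big\|h-\sum_{m\notin J}h_m\Big\|_2^2\le2\Lambda r^2+2\Lambda^2|h|_1^2/s.
$$
Since $\|h_m\|_{K_m}\le2$, we also have $\gamma\sum_m\|h_m\|_{K_m}^2\le2\sqrt\gamma\,|h|_1\le s\gamma+|h|_1^2/s$. Now (9) follows from $\mathcal Q(h)\le4\Lambda\sum_mN_m(h_m)^2$.

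Put $v_i=1/n-w_i\mathbf 1\{i\notin O\}$. Then $0\le v_i\le1/n$ and $\sum_iv_i\le2\varepsilon$. By the Cauchy–Schwarz inequality,
$$
\delta(h)\le\sum_{i\in O}w_i|h(\tilde X_i)|+\sum_iv_i|h(X_i)|\le(1+\sqrt2)\sqrt\varepsilon\,H .
$$
The lower bound on $\lambda$ and (6) now give
$$
\delta(h)\le\tfrac13\big(\lambda\sqrt s\,r+s\lambda\sqrt\gamma+\lambda|h|_1\big)\le\tfrac13\big(\tfrac1{17}+\tfrac1{32}+1\big)\Delta\le\tfrac38\Delta .
$$
This proves (8).

**Step 3: localization.** Suppose that $R(\hat f)+I(\hat f-f^*)>\Delta$. By continuity, some point $f^*+h$ on the segment from $f^*$ to $\hat f$ satisfies $R(f^*+h)+I(h)=\Delta$. Condition A and $c_0\Delta<r_0^{2\kappa}$ imply $\|h\|_2\le r$.

By convexity, the objective in (2) is no larger at $f^*+h$ than at $f^*$. By (7) and sparsity, the penalty increases by at least $I_{S^c}(h)-2I_S(h)=I(h)-3I_S(h)$. Proposition 1 and (8) therefore yield
$$
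0\ge R(f^*+h)-\Delta/2+I(h)-3I_S(h)=\Delta/2-3I_S(h).
$$
Since $N_m(h_m)\le\|h_m\|_2+2\sqrt{\gamma_m}$, (6) gives $\Delta\le6\sum_S\lambda_m\|h_m\|_2+\frac38\Delta$. Thus
$$
I(h)\le\Delta\le10\sum_{m\in S}\lambda_m\|h_m\|_2 .
$$
Condition D applies to $h$, and the Cauchy–Schwarz inequality gives $\Delta\le10\nu r$. This contradicts (6). ∎

### Proof of Corollary 1

Put $\rho=\psi^{1/(2\kappa)}$, so that $\gamma=C'\rho^2/s$ and $s\lambda_m^2=C''^2\rho^{4\kappa-2}$. We choose $C'$ large, then $C''$ large, and then $c$ small. In particular $\gamma\le1$.

Condition C shows that $D=c_2^2\gamma^{-\alpha}$ is a valid choice. Condition B gives $d_m\le\sum_j\min(1,c_1j^{-1/\tau}/\gamma)\le C\gamma^{-\tau}$.

Since $\Psi_0\le\psi\le1$, we have $\rho^2/s\ge\max(n^{-1/(1+\tau)},n^{-1}\log M)$. Using $D\le c_2^2/\gamma$,
$$
\eta^2\le36Ac_2^2\big(1+n^{-\tau/(1+\tau)}\log n\big)/C'\le1/16 .
$$

Direct calculation gives four implications:
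$$
\begin{aligned}
\psi\ge\Psi_0&\ \Rightarrow\ \tfrac sn\max\{(s/\rho^2)^\tau,\log M\}\le\rho^{4\kappa-2},\\
\psi\ge\Psi_1&\ \Rightarrow\ \varepsilon\le\rho^{4\kappa-2},\\
\psi\ge\Psi_2&\ \Rightarrow\ \varepsilon^2s(s/\rho^2)^\alpha\le\rho^{4\kappa-2},\\
\psi\ge\Psi_3&\ \Rightarrow\ \varepsilon s\sqrt{(s/\rho^2)^\alpha\log(Mn)/n}\le\rho^{4\kappa-2}.
\end{aligned}\tag{10}
$$
The first implies (4). The third gives the requirement of case 1 of Theorem 1. The second and fourth give that of case 3. In each part of the corollary, $\nu^2\le C\rho^{4\kappa-2}$ and $\sum_S\lambda_m\sqrt\gamma\le C\rho^{2\kappa}$. Hence $\Delta\le C\psi$, and $c_0\Delta<r_0^{2\kappa}$ for small $c$.

It remains to check $\varepsilon D\le1/4$ when corrupted inputs serve as reference. For large $C'$, this follows from $\varepsilon(s/\rho^2)^\alpha\le1$, which is assumed in (c). In (a), let $\varepsilon>0$ and $\rho_2=\Psi_2^{1/(2\kappa)}\le\rho$. Since $\Psi_2\le\Psi_1$, we have $\varepsilon^2s(s/\rho_2^2)^\alpha=\rho_2^{4\kappa-2}\le\varepsilon$, and the same inequality follows. ∎

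### Proof of Theorem 2(a)

If $\Psi_2\le\Psi_1$, use Corollary 1(a). Otherwise we use the minmax median-of-means method of [8] on the set $\mathbb B^{(s)}$ of elements of $\mathbb B_M$ with at most $s$ nonzero components.

Let $n_1$ be the least odd integer exceeding $\max\{4\varepsilon n,128(s+A)\log M\}$. For small $c$ we have $n_1\le n$. Form $n_1$ disjoint blocks of size $n_0=\lfloor n/n_1\rfloor$, and put $n'=n_0n_1\ge n/2$. Let $\mathrm{Med}(f,g)$ be the median of the block averages of $\phi(\tilde Yf(\tilde X))-\phi(\tilde Yg(\tilde X))$.

Set $\Delta=C'(\Psi_0+\Psi_1)$ and $r=(c_0\Delta)^{1/(2\kappa)}$. We may assume $r<\min(1,r_0)$. Let $\hat f$ minimize $\sup_{g\in\mathbb B^{(s)}}\mathrm{Med}(f,g)$ over $\mathbb B^{(s)}$ to within $\Delta/4$.

**Complexity of one support.** Fix $J$ with $|J|=s$. Let $\mathcal F_J$ consist of all $h\in\mathbb B_M-f^*$ that are supported in $S\cup J$ and have $\|h\|_2\le r$. Put $p=\lceil(s/r^2)^\tau\rceil$. Let $\Pi$ be the $L_2$ projection onto the span of the first $p$ eigenfunctions $e_{mj}$ of each kernel in $S\cup J$.

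The function $\Pi h$ has norm at most $r$ in a space of dimension at most $2sp$. Also
$$
(\mathrm{Id}-\Pi)h_m=\sum_{j>p}\theta_{mj}\sqrt{\mu_{mj}}\,(\mathrm{Id}-\Pi)e_{mj},\qquad\sum_j\theta_{mj}^2\le4.
$$
The Cauchy–Schwarz inequality and $p^{-1/\tau}\le r^2/s$ give
$$
\mathbb E\sup_{\mathcal F_J}\Big|\frac1{n'}\sum_{i\le n'}\sigma_ih(X_i)\Big|\le r\sqrt{\frac{2sp}{n'}}+4s\sqrt{\frac{c_1\sum_{j>p}j^{-1/\tau}}{n'}}\le Cr\sqrt{\frac{sp}n}.\tag{11}
$$

**Most blocks are accurate.** Let $\xi_j(h)$ be the average of $\ell_h-P\ell_h$ over clean block $j$. Let $\chi(u)=\min\{1,(8|u|/\Delta-1)_+\}$. Chebyshev's inequality gives $\mathbb E\chi(\xi_j(h))\le64r^2/(n_0\Delta^2)$. Symmetrize and contract over blocks, then over observations, and use (11). This yields
$$
\mathbb E\sup_{\mathcal F_J}\frac1{n_1}\sum_j\chi(\xi_j(h))\le\frac{64r^2}{n_0\Delta^2}+\frac{Cr}\Delta\sqrt{\frac{sp}n}\le\frac18 .
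$$
The last step holds for large $C'$, by the first two implications in (10).

By the bounded differences inequality, the supremum exceeds $3/16$ with probability at most $e^{-n_1/128}$. A union bound over $J$ leaves failure probability at most $M^{-A}$.

The adversary touches fewer than $n_1/4$ blocks. So for every $J$ and every $h\in\mathcal F_J$, more than half of the observed block averages lie within $\Delta/4$ of $P\ell_h$. Hence
$$
|\mathrm{Med}(f^*+h,f^*)-R(f^*+h)|\le\Delta/4 .
$$

**Conclusion.** Let $g\in\mathbb B^{(s)}$. If $R(g)\le\Delta$, then Condition A puts $g-f^*$ in some $\mathcal F_J$, and $\mathrm{Med}(g,f^*)\ge-\Delta/4$.

If $R(g)>\Delta$, choose $t\in(0,1)$ with $R(f^*+t(g-f^*))=\Delta$. Pointwise convexity of the loss gives
$$
\mathrm{Med}(g,f^*)\ge t^{-1}\mathrm{Med}(f^*+t(g-f^*),f^*)\ge3\Delta/4.
$$
Since $\mathrm{Med}$ is antisymmetric, $\sup_g\mathrm{Med}(f^*,g)\le\Delta/4$. Therefore $\mathrm{Med}(\hat f,f^*)\le\Delta/2$, which forces $R(\hat f)\le\Delta$. ∎

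## Appendix B: Proof of Proposition 1

Let $p=A\log M\ge1$ and $\xi_m=n^{-1}\sum_i\sigma_i\Phi_m(X_i)$. By (5), $\mathbb E\|\xi_m\|\le\sqrt{d_m/n}$, and Lemma 1(b) applies to $\|\xi_m\|$ with $v=1$ and $U=\sqrt D$. Integrating the tail and using $Dp\le n$, we obtain a universal constant $C_0$ such that
$$
(\mathbb E\|\xi_m\|^p)^{1/p}\le C_0\sqrt{(d_m+p)/n}\le C_0\lambda_m/C_1 .
$$
If $I(h)\le\Delta$, then
$$
\Big|\frac1n\sum_i\sigma_ih(X_i)\Big|\le\sum_mN_m(h_m)\|\xi_m\|\le\Delta\max_m\frac{\|\xi_m\|}{\lambda_m}.
$$
By Lemma 1(a), the supremum in the proposition has $L^p$ norm at most $4M^{1/p}C_0\Delta/C_1\le4eC_0\Delta/C_1$. By Markov's inequality, it exceeds $e$ times this value with probability at most $e^{-p}=M^{-A}$. Take $C_1=64e^2C_0$. ∎

## Appendix C: Proofs of the lower bounds

### C.1 A family of regular problems

The hinge loss has no curvature away from its kink. We create curvature of order $2\kappa$ with a random offset, carried by the last kernel.

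Let $k=s-1$, $0<\rho\le1/8$ and $\beta=\rho/\sqrt k$. Let $d$ be an integer with $1\le d\le\beta^{-2\tau}$.

**Inputs.** The input space has an *anchor* $x_*$ of mass $3/4$ and a *bulk* of mass $1/4$. A bulk point is
$$
(t,\sigma,u)\in[-1,1]\times\{\pm1\}^{M-1}\times[d]^{M-1}.
$$
Its coordinates are independent, and $\sigma$ and $u$ are uniform. The variable $t$ is symmetric, with $\mathbb P(|t|\ge1-x)=x^{2\kappa-1}$ for $x\in[0,1]$. We write $\mathbb E_b$ and $\|\cdot\|_b$ for the expectation and the $L_2$ norm conditional on the bulk.

**Kernels.** Let $T$ equal $1$ at the anchor and $t$ on the bulk, and let $K_M=T\otimes T$. For $m<M$, the space $\mathcal H_m$ consists of the functions $\beta\sigma_m\theta(u_m)$, extended by zero at the anchor. The squared norm of such a function is $d^{-1}\sum_j\theta(j)^2$.

For $m<M$ we have $K_m(x,x)\le\beta^2d\le\beta^{2-2\alpha}\le1$. The $d$ nonzero eigenvalues equal $\beta^2/4\le d^{-1/\tau}$, and $\|g\|_2=(\beta/2)\|g\|_{K_m}$. Also $1/2\le\|T\|_2^2\le1$, and all $M$ spaces are orthogonal in $L_2$. So Conditions B–E hold with the constants of a regular problem.

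**Labels.** Define
$$
G(x)=\mathbb P(t<1-x),\qquad\omega(x)=\frac{G(-x)-G(x)}{G(-x)+G(x)} .
$$
We have $G=1$ on $(-\infty,0]$ and $G(x)=1-x^{2\kappa-1}/2$ on $[0,1]$. So $\omega$ is odd, $|\omega(x)|\le\min(1,|x|^{2\kappa-1})$, and $|\omega|\le1/3$ on $[-1,1]$.

For a $k$-subset $U\subset[M-1]$ and signs $v\in\{\pm1\}^{U\times[d]}$, put
$$
z_m=\sigma_mv_m(u_m),\qquad g^\circ=\beta\sum_{m\in U}z_m .
$$
The law $P_{U,v}$ has $Y=1$ at the anchor and $\mathbb E[Y\mid X]=\omega(g^\circ)$ on the bulk. The law $P_0$ is the same, except that its bulk labels are fair coins. By Khintchine's inequality,
$$
\mathbb E_b\,\omega(g^\circ)^2\le C_\kappa\rho^{4\kappa-2},\qquad\mathbb E_b|\omega(g^\circ)g^\circ|\le C_\kappa\rho^{2\kappa}.\tag{12}
$$

Write elements of $\mathbb B_M$ as $aT+g$, where $|a|\le1$ and $g=\sum_{m<M}g_m$. Put $\mathcal B(g)=\mathbb E_b\phi(Y(t+g))$.

**Lemma 3.** *Under $P_{U,v}$, the convex function $\mathcal B$ is differentiable, $\mathcal B'(g^\circ)=0$, and $\mathcal B(0)-\mathcal B(g^\circ)\le C_\kappa\rho^{2\kappa}$. If $\bar g=\vartheta g^\circ$ with $|\vartheta|\le1$, then for every $g$ as above,*
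$$
\mathcal B(g)-\mathcal B(\bar g)-\mathcal B'(\bar g)[g-\bar g]\ge c_\kappa\min(\|g-\bar g\|_b,1)^{2\kappa}.
$$

*Proof.* Condition on $(\sigma,u)$ and put $\pi=(1+\omega(g^\circ))/2$. The conditional risk $F(x)$ of the prediction $t+x$ has derivative
$$
F'(x)=-\pi G(x)+(1-\pi)G(-x).
$$
So $F'(g^\circ)=0$ and $F'(0)=-\omega(g^\circ)$. Convexity and (12) give the first assertions.

If $|g^\circ|\le1/2$, then $\pi\in[1/3,2/3]$. Hence $F''(x)\ge(2\kappa-1)|x|^{2\kappa-2}/6$ almost everywhere on $[-1,1]$. Integrate twice for $|x|\le1/2$, and use monotonicity in $|x|$ beyond that. This gives
$$
F(\bar g+x)-F(\bar g)-F'(\bar g)x\ge c\min(|x|,1)^{2\kappa}.
$$
If $|g^\circ|>1/2$, the left side is still nonnegative.

Let $h=g-\bar g$. Given $u$, this is a Rademacher sum with variance $W=\sum_mh_m^2$. The Paley–Zygmund inequality gives $\mathbb P(h^2\ge W/4\mid u)\ge3/16$. Chebyshev's inequality gives $\mathbb P(|g^\circ|>1/2\mid u)\le4\rho^2\le1/16$. By Jensen's inequality, the left side in the lemma is therefore at least $c\,(\mathbb E_b\min(W,1))^\kappa$.

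Finally, $W$ is a sum of independent variables in $[0,4]$, with mean $\mu=\|h\|_b^2$. So $\mathbb E_bW^2\le\mu^2+4\mu$, and
$$
\mu^2\le\mathbb E_b\frac W{1+W}\cdot\mathbb E_b[W(1+W)]\le\mathbb E_b\min(W,1)\,(5\mu+\mu^2).
$$
Thus $\mathbb E_b\min(W,1)\ge\min(\mu,1)/6$. ∎

As long as the anchor has mass at least $1/2$, lowering the coefficient of $T$ from $1$ to $a$ costs at least $(1-a)/2$ there. It saves at most $(1-a)/4$ on the bulk. With $\bar g=g^\circ$, Lemma 3 therefore shows that $f^*=T+\bar g$ and
$$
R(aT+g)\ge\tfrac14(1-a)+\tfrac14c_\kappa\min(\|g-\bar g\|_b,1)^{2\kappa}.\tag{13}
$$
Since $\|aT+g-f^*\|_2\le(1-a)+\|g-\bar g\|_b$, Condition A holds with $r_0=1$. So $P_{U,v}$ is regular.

**The prior.** Fix $(U,v)$ and draw $(U',v')$ uniformly, with target $g^{\circ\prime}$. For $m\in U\cap U'$, put $\varrho_m=d^{-1}\sum_jv_m(j)v'_m(j)$. If $M\ge\max(s^4,256)$, then for integers $j\ge0$,
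$$
\mathbb P(|U\cap U'|\ge j)\le\big(k^2/(M-1)\big)^j\le M^{-j/2}.\tag{14}
$$
We have $\|g^\circ-g^{\circ\prime}\|_b^2=2\rho^2-2\beta^2\sum_m\varrho_m$. This is below $\rho^2$ only if $\sum_m\varrho_m>k/2$, which requires $|U\cap U'|>k/2$. By (14) and Hoeffding's inequality,
$$
\mathbb P(\|g^\circ-g^{\circ\prime}\|_b<\rho)\le\pi_0:=M^{-k/4}e^{-kd/8}\le1/4.\tag{15}
$$

### C.2 Proof of Theorem 2(b)

It suffices to treat $\Psi_0$ and $\min(\Psi_1,\Psi_2)$ separately, and to use the construction for the larger one.

**The sampling term.** Take $\rho^{2\kappa}=c\Psi_0$ and $d=\lfloor\beta^{-2\tau}\rfloor$. By (15), a greedy selection gives at least $1/\pi_0\ge4$ targets at mutual $\|\cdot\|_b$-distance at least $\rho$. For small $c$, (12) gives
$$
n\,\mathrm{KL}(P_{U,v}\|P_0)\le C_\kappa n\rho^{4\kappa-2}\le\tfrac16\log(1/\pi_0),
$$
because $\log(1/\pi_0)\ge\frac14k\log M+\frac1{16}k^{1+\tau}\rho^{-2\tau}$.

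By Fano's inequality, for some target the estimator has $\|\hat g-g^\circ\|_b\ge\rho/2$ with probability at least $1-\frac12-\frac16=\frac13$. Now apply (13).

**The corruption term.** We use a two-point argument in the spirit of [6]. Assume $\varepsilon>0$. Take $d=1$, $U=[k]$, $v\equiv1$, and
$$
\rho^{2\kappa}=c\min(\Psi_1,\Psi_2),\qquad b=\min\{\rho/\sqrt\varepsilon,\ k\beta^{1-\alpha}\}.
$$
Since $k\beta^{1-\alpha}=k^{(1+\alpha)/2}\rho^{1-\alpha}$, a small $c$ ensures
$$
\varepsilon b>4C_\kappa\rho^{2\kappa}.\tag{16}
$$

Move mass $\varepsilon/8$ from the anchor to a new point $x_\sharp$, with $T(x_\sharp)=0$. Extend the unit generator $e_m=\beta\sigma_m$ of $\mathcal H_m$ by setting $e_m(x_\sharp)=b/k$ for $m\le k$, and $e_m(x_\sharp)=0$ otherwise. Then $\|e_m\|_\infty\le\beta^{1-\alpha}$. Since $\varepsilon b^2\le\rho^2$,
$$
\tfrac14\beta^2\sum_m\theta_m^2\le\Big\|\sum_m\theta_me_m\Big\|_2^2\le\tfrac38\beta^2\sum_m\theta_m^2 .
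$$
So Conditions B–E persist, and $\|g\|_2\le\|g\|_b$.

Let $P_+$ and $P_-$ keep the previous labels, and give $x_\sharp$ the labels $+1$ and $-1$ respectively.

Under $P_+$, the function $g^\circ$ minimizes both the bulk risk and the loss at $x_\sharp$ over the feasible set. So (13) holds with $\bar g=g^\circ$.

Under $P_-$, up to a constant, the risk of $T+g$ is $\frac14\mathcal B(g)+L(g)$, where $L(g)=\frac\varepsilon8(1+g(x_\sharp))_+$. This convex function is invariant under permutations of the first $k$ coefficients and under sign changes of the others. So it has a minimizer $\bar g=\vartheta g^\circ$ with $|\vartheta|\le1$. Optimality gives
$$
\tfrac14\mathcal B'(\bar g)[g-\bar g]+L(g)-L(\bar g)\ge0
$$
for all feasible $g$. Together with Lemma 3, this proves (13) for this $\bar g$. Both problems are therefore regular.

If $\vartheta>1/2$, replacing $\bar g$ by $0$ would change the risk by at most $C_\kappa\rho^{2\kappa}/4-\varepsilon b/16$. This is negative by (16). Hence $\vartheta\le1/2$, and the two targets are at $\|\cdot\|_b$-distance at least $\rho/2$.

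Under $P_-$, let the adversary flip all labels at $x_\sharp$ whenever there are at most $\varepsilon n$ of them. By Markov's inequality, this happens with probability at least $7/8$. The observed sample is then within total variation distance $1/8$ of a clean sample from $P_+$. So in one of the two problems, $\|\hat g-\bar g\|_b\ge\rho/4$ with probability at least $7/16$. Apply (13). ∎

### C.3 Proof of Theorem 3

Take $d=1$, $U=[k]$ and $v\equiv1$, and set $K_m=0$ for $k<m<M$. Put $\rho^{2\kappa}=c\min(\Psi_2,1)$. Add $x_\sharp$ as above, now with $b=k\beta^{1-\alpha}$ and with mass zero. The problem is regular, and (13) holds with $\bar g=g^\circ$.

The adversary replaces the first $\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$ examples by $(x_\sharp,-1)$.

Consider $f=aT+\sum_{m\le k}\theta_me_m$ with $\bar\theta=k^{-1}\sum_m\theta_m>1/2$, and compare it with $aT$. The penalty of $f$ is at least that of $aT$. On the inserted points, its empirical loss is larger by at least $\varepsilon b/4$. On the bulk, $\phi(y(at+g))\ge\phi(yat)-yg$. So $f$ gains at most
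$$
\Xi=\beta\sum_{m\le k}\Big|\frac1n\sum_{i}Y_i\sigma_{im}\Big|,
$$
where the inner sum runs over the retained bulk examples.

The numbers $\mathbb E_b[Y\sigma_m]$, $m\le k$, are equal. So (12) and $n^{-1/2}\le\varepsilon$ give, for small $c$,
$$
\mathbb E\,\Xi\le C_\kappa\rho^{2\kappa}+\beta k/\sqrt n\le C_\kappa\rho^{2\kappa}+\varepsilon b\rho^\alpha\le\varepsilon b/16 .
$$
With probability at least $3/4$, $\Xi<\varepsilon b/4$. On this event no such $f$ solves (2), whatever the tuning. Every solution then has $\bar\theta\le1/2$, and hence $\|\hat g-g^\circ\|_b\ge\rho/2$. Apply (13). ∎

### C.4 Proof of Theorem 4

**Parameters.** Put $\rho_*=(\Psi_3^-)^{1/(2\kappa)}$, $x=\rho_*^{4\kappa-2}$ and $d_*=(s/\rho_*^2)^\tau>1$. Then
$$
x^2=\frac{\varepsilon^2s^2d_*}{n\log M}.\tag{17}
$$
The inequality $\Psi_0\le\Psi_3^-$ gives $sd_*/n\le x$, and therefore $x\le\varepsilon^2s$. In particular $x<\varepsilon^2sd_*$, which means $\Psi_3^-<\Psi_2$. The assumption $\Psi\le\Psi_3^-$ then forces $\Psi_1\le\Psi_3^-$. Thus
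$$
\varepsilon\le x\le\varepsilon^2s.\tag{18}
$$

Let $\delta=2^{-16(\ell+1)}/16$. Use the family of C.1 with $\rho=c'\rho_*$ and $d=\lfloor\beta^{-2\tau}\rfloor\ge d_*/4$. Here $c'=c'(\kappa,\ell)\le1/8$ is chosen so that (12) gives $\mathbb E_b\,\omega(g^\circ)^2\le\delta x$.

**Cancelling the linear term.** Expand
$$
\omega(g^\circ)=\sum_{J\subset U}\omega_{|J|}\prod_{m\in J}z_m .
$$
The coefficients of even order vanish, and Parseval's identity gives $\binom kj\omega_j^2\le\delta x$.

Put $\zeta=(1-\varepsilon)\omega_1/\varepsilon$. By (18), $\zeta^2\le\delta x/(\varepsilon^2k)\le1$. Let $P'$ have $P_0$-density $\prod_{m\in U}(1-\zeta yz_m)$ on the bulk and $1$ at the anchor.

Then $\tilde P=(1-\varepsilon)P_{U,v}+\varepsilon P'$ has $P_0$-density $1+\chi$. The function $\chi$ vanishes at the anchor. On the bulk,
$$
\chi=\sum_{J\subset U,\ |J|\ge2}\chi_{|J|}\prod_{m\in J}(yz_m),\qquad\chi_j=(1-\varepsilon)\omega_j+\varepsilon(-\zeta)^j .
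$$
For $2\le j\le k$ we have $\binom kj\ge(k/j)^2$. Using (17), (18) and $s\le2k$,
$$
\chi_j^2\le\frac{2\delta xj^2}{k^2}+\frac{2\delta^2x^2}{\varepsilon^2k^2}\le\frac{4\delta j^2x^2}{\varepsilon^2k^2}\le\frac{64\,\delta j^2d}{n\log M}.\tag{19}
$$

**Correlations.** As in [5], we control correlations through a high moment. For two independent draws from the uniform prior, the inner product in $L_2(P_0)$ is
$$
\langle\chi,\chi'\rangle=\frac14\sum_{J\subset U\cap U',\ |J|\ge2}\chi_{|J|}^2\prod_{m\in J}\varrho_m .
$$

Let $p=\frac18\log_2M\ge1$ and $o=|U\cap U'|$. Given $U$ and $U'$, the $\varrho_m$ are independent and bounded by $1$. By Khintchine's inequality, they have $L^p$ norm at most $\sqrt{p/d}$. So each product above has $L^p$ norm at most $p/d$.

Since $\sum_J|J|^2\le o^22^o\le2\cdot4^o$, (19) bounds the conditional $L^p$ norm of $\langle\chi,\chi'\rangle$ by $6\delta4^o/n$. By (14), $\mathbb E\,4^{po}\le\sum_{j\ge0}M^{-j/4}\le4/3$. Therefore
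$$
\|\langle\chi,\chi'\rangle\|_{L^p}\le8\delta/n.\tag{20}
$$

**One query.** Fix $q$. Put $a_0=\mathbb E_{P_0}q$, $a=\mathbb E_{\tilde P}q$, and note that $a-a_0=\langle\chi,q-a_0\rangle$. If $a_0$ is not a valid oracle answer for $\tilde P$, then
$$
\operatorname{Var}_{P_0}q\le a_0(1-a_0)\le a(1-a)+|a-a_0|\le2n(a-a_0)^2 .
$$

Let $\mathcal A$ be the set of $(U,v)$ for which $a_0$ is invalid and $a>a_0$. Suppose that it has prior mass $\pi>0$. Then $\operatorname{Var}_{P_0}q>0$. Averaging over $\mathcal A$, and applying the Cauchy–Schwarz inequality, Hölder's inequality and (20), we get
$$
\frac1{2n}\le\big\|\mathbb E[\chi\mid\mathcal A]\big\|_{L_2(P_0)}^2=\mathbb E\big[\langle\chi,\chi'\rangle\mid\mathcal A\times\mathcal A\big]\le\pi^{-2/p}\,\frac{8\delta}n .
$$
Hence $\pi\le(16\delta)^{p/2}=M^{-\ell-1}$. The same bound holds for $a<a_0$.

**Conclusion.** Let the oracle return $a_0$ whenever this answer is valid. Fix the algorithm's internal randomness, and run it with the answers $a_0$. This determines at most $M^\ell$ queries and one output $\hat aT+\hat g$.

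Outside a set of prior mass $2/M$, the real run is identical to this one. By (15), the targets with $\|\hat g-g^\circ\|_b<\rho/2$ have prior mass at most $1/4$. By (13), $R(\hat f)\ge c\rho^{2\kappa}$ on a set of prior mass at least $3/4-2/M\ge1/2$. Averaging over the internal randomness gives one pair $(U,v)$ for which this occurs with probability at least $1/2$. ∎
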